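# Nested Trees and the Running Coupling of Spanning Forests on Random Planar Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spanning forests with a weight $t$ per component are expected to be asymptotically free in two dimensions. We ask which trees encircle a given point of a random planar lattice of degree $k$, and find that they are counted by the running coupling constant.

On the infinite lattice, for any $k\ge3$, let $t(n)=t/(1-\beta t\ln n)$ with $\beta=\sqrt{k-1}/(\pi(k-2))$. In the range where $t(n)$ is positive and small, the sizes of the successive trees around the root are close in total variation to a set containing each $n$ independently with probability $\beta t(n)/n$. As $t\to0$, the total number of encircling trees is $\ln(1/t)$, with Gaussian fluctuations of order $\sqrt{\ln(1/t)}$.

For even $k$ we also treat lattices with $V$ vertices and $K=o(V)$ components, with $K$ at least of order $V/\ln V$. The gigantic tree disappears at an explicit multiple of $V/\ln V$. Below this threshold, the number of trees crossed in order to reach it has a Poisson limit.

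## 1 Introduction

The generating function of spanning forests, with a weight $t$ per tree, is a $q\to0$ limit of the Potts model. It is also a fermionic theory with $\mathfrak{osp}(1|2)$ symmetry, which perturbation theory predicts to be asymptotically free in two dimensions [2]. A small $t$ should thus grow logarithmically with the scale of observation, until it becomes of order one. In agreement with this picture, there is no infinite tree on $\mathbb Z^2$ [3], while a percolation transition occurs from dimension three on [4].

Caracciolo and Sportiello [1] put the model on random planar lattices of fixed degree. Contracting each tree to a vertex, they obtained a one-matrix model, which they expanded in the number $K$ of components. When the volume $V$ diverges at fixed $K$, they found that the expansion is dominated by *pansy diagrams*. In these, one gigantic tree touches all the others and surrounds each of them. They left open the case in which $K$ and $V$ diverge together.

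Bousquet-Mélou and Courtiel [5] then determined the generating function and, in degrees 3 and 4, its singularities. In degree 4 they studied the size of the root tree at fixed $t$, and the scale $\exp(-2\pi/(\sqrt3\,t))$ already appears in their work. The phase diagram was extended in [6]. These results do not describe how the trees are placed with respect to one another.

The pansy diagrams suggest a question which, to our knowledge, has not been considered. *When there are many components, how many trees encircle a given point, and how large are they?* We show that, at small coupling, the single surrounding tree is replaced by a sequence of nested trees, each adjacent to the previous one and much larger. Their number per unit of logarithmic size is proportional to the solution of a one-loop renormalization-group equation. The running coupling can therefore be read off the configurations, with no choice of renormalization scheme. We prove this for every degree on the infinite lattice, and for even degrees in the double limit $K,V\to\infty$.

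Our main tool is the peeling process of Watabiki [7], in the form developed by Budd [8]. It has been used to study distances in maps with vertices of large degree [9, 10, 11], when the rescaled weight of degree $d$ decays as $d^{-\alpha}$ with $3/2<\alpha<5/2$. Contracted forests sit at the endpoint $\alpha=3/2$, with a small prefactor, and behave differently. The nesting of loops in the $O(n)$ model, studied in [12], is an analogous problem in a scale-invariant setting. The appearance of the gigantic tree is a condensation phenomenon for Cauchy tails, and in that part of the argument we follow standard ideas [13, 14].

The precise statements and the plan of the paper come after the definitions, in section 2.

## 2 The model

Let $k=h+2\ge3$. A *forested lattice* is a connected planar map $G$ with all vertices of degree $k$, together with a spanning forest $F$. Loops and multiple edges are allowed. We write $V$ for the number of vertices, $K$ for the number of trees, and $|T|$ for the number of vertices of a tree $T$.

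As in [1], a *leg* is a half of an edge not in $F$. Such an edge is an *arc* if both its legs belong to the same tree, and a *bridge* otherwise. A tree $T$ has $h|T|+2$ legs, and we call this number its *degree*. Two trees are *adjacent* if a bridge joins them, and the *distance* between trees refers to this adjacency. Lattices are rooted at a leg, whose tree is $T_0$.

We consider two ensembles.

- The *infinite lattice* is the local limit, as $V\to\infty$, of rooted forested lattices with $V$ vertices and weight $t^K$. Its existence is recalled in section 5.
- The *finite lattice* is uniform among rooted forested lattices with given $V$ and $K$.

An arc, completed by the path joining its endpoints in the tree, is a closed curve. Its *inner side* is the side containing strictly fewer legs. On the infinite lattice this is the finite side. A tree $T\ne T_0$ *encircles* $T_0$ if one of its arcs has $T_0$ on the inner side.

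Curves belonging to distinct trees do not meet, and their outer sides cannot be disjoint. The encircling trees are therefore nested. We call them $T_1,T_2,\dots$, from the inside out.

Define the *running coupling* by

$$
t(n)=\frac{t}{1-\beta_h t\ln n},\qquad \beta_h=\frac{\sqrt{h+1}}{\pi h}. \tag{2.1}
$$

It solves $\mathrm dt(n)/\mathrm d\ln n=\beta_h t(n)^2$ with $t(1)=t$.

**Theorem 2.1.** *For each $k\ge3$ there are $C,\varepsilon>0$ such that the following holds on the infinite lattice, for $t>0$.*

*(i) Let $N\ge1$ be an integer with $0<t(N)\le1$. Form a random set $\{n_0<\dots<n_{m-1}\}$ by taking each $n\le N$ independently with probability $\beta_h t(n)/n$. This set can be coupled with the lattice so that, with probability at least $1-Ct(N)^\varepsilon$, the trees $T_0,\dots,T_m$ exist,*

$$
|T_i|=n_i\quad(i<m),\qquad |T_m|>N,
$$

*and $T_i$ is at distance $i$ from $T_0$ for all $i\le m$.*

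*(ii) Let $\mathcal N$ be the total number of encircling trees. As $t\to0$,*

$$
\frac{\mathcal N-\ln(1/t)}{\sqrt{\ln(1/t)}}
$$

*converges in law to a standard Gaussian.*

The error in (i) depends only on the running coupling at the cut-off. The description thus holds up to a small constant multiple of the size $e^{1/(\beta_ht)}$ at which (2.1) diverges.

For the finite lattice we take $h$ even. With $A_{h,n}$ and $\zeta$ as in (3.1) below, put

$$
\Phi_h=\sum_{n\ge1}A_{h,n}\,(2^{-h}\zeta)^n\binom{hn+1}{hn/2+1},
\qquad t=\frac{2K}{h\,\Phi_hV}. \tag{2.2}
$$

**Theorem 2.2.** *Let $k\ge4$ be even. Let $V\to\infty$ with $K=o(V)$ and $\beta_ht\ln V\to\kappa\in(0,\infty]$, where $t$ is given by (2.2).*

*(i) The sizes of the two largest trees, divided by $V$, converge in probability to $\max(1-\kappa,0)$ and $0$.*

*(ii) Fix $0<u<\min(1,\kappa)$. With probability tending to one there is a first index $m$ such that $\beta_ht\ln|T_m|>u$, and $T_i$ is at distance $i$ from $T_0$ for $i\le m$. The points $\beta_ht\ln|T_i|$, $i<m$, converge in law to a Poisson process of intensity $\mathrm dx/(1-x)$ on $[0,u]$.*

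*(iii) If $\kappa<1$, the distance from $T_0$ to the largest tree converges in law to a Poisson variable $P$ of mean $\ln\frac1{1-\kappa}$. For a tree chosen uniformly among the $K$ components, the limit is $1+P$.*

In particular, for $\kappa<1$ a uniformly chosen tree touches the gigantic one with limiting probability $1-\kappa$. As $\kappa\to0$ this matches the pansy diagrams.

Section 3 collects some combinatorial facts. In section 4 we show that, under a few estimates on an exploration process, the degrees of the encircling trees behave as the records of an independent sequence. Sections 5 and 6 prove Theorem 2.1, and sections 7 and 8 prove Theorem 2.2.

The letters $c,C$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 3 Preliminary combinatorial results

**Contraction.** The number of plane trees with $n$ vertices of degree $k$ and $hn+2$ legs, one of them marked, is

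$$
A_{h,n}=\frac{((h+1)n)!}{n!\,(hn+1)!}
=\sqrt{\frac{h+1}{2\pi h^3}}\;\frac{1+O(1/n)}{\zeta^{n}\,n^{3/2}},
\qquad \zeta=\frac{h^h}{(h+1)^{h+1}}. \tag{3.1}
$$

Contracting the trees gives a rooted planar map $G/F$. Each of its vertices of degree $hn+2$ can be expanded back in $A_{h,n}$ ways [1, 5]. All the notions of section 2 depend only on $G/F$, so we work with this map and still call its vertices trees.

**Slicings.** Consider planar maps with labelled vertices of even degrees $2j_1,2j_2,\dots$, each with a marked leg. Tutte [15] showed that their number is

$$
\frac{(E-1)!}{v!}\prod_i\varphi(j_i),
\qquad \varphi(j)=j\binom{2j}{j}=4^j\sqrt{j/\pi}\,\bigl(1+O(1/j)\bigr). \tag{3.2}
$$

Here $E=\sum j_i$ is the number of edges and $v=2+\sum(j_i-1)$ is the number of faces.

**Exploration.** The following is the peeling process of [8], in dual form. We start from a tree $T_0$ with all its legs *open*, meaning that their partners are unknown. At any time the explored region is connected, and has $p$ open legs in cyclic order around one unexplored disk. A step chooses an open leg and reveals its partner. There are two outcomes.

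- A *discovery*: the partner belongs to a new tree, of degree $d$. The number of open legs becomes $p'=p+d-2$.
- A *closure*: the partner is another open leg. The new edge cuts the disk in two, and we reveal entirely the part with fewer legs, tossing a fair coin in case of a tie. This part contains $\ell\ge0$ open legs, immediately to the left or to the right of the chosen one, and $p'=p-\ell-2$.

Suppose that a closure creates an arc. All the legs still unpaired lie on the side of the remaining disk. So the revealed part is on the inner side, provided that the lattice is infinite, or that less than a quarter of the legs have been paired.

**Records.** Let $\rho$ be a probability on the integers $d\ge3$, and let $\lambda(y)=\rho([y,\infty))$. The *record chain* moves from $d$ to a value of law $\rho(\,\cdot\mid(d,\infty))$. Given that it has made a jump to some value at least $d'$, it lands at $d'$ with probability $\rho(d')/\lambda(d')$, whatever its past. Hence it visits the values $d'>d_0$ independently, with probabilities

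$$
\rho(d')/\lambda(d'). \tag{3.3}
$$

If $d_0$ has law $\rho$, this holds for all $d'$. This is a classical property of record values [16].

## 4 Encircling trees as records

Fix $\rho$ as above, a cut-off $D\ge3$, and $\tau>0$ such that

**(H0)** $\rho([y,2y))\le\tau$ for $0<y\le D/\tau$.

Assume that each step of the exploration satisfies the following, conditionally on the past.

**(H1)** A discovery of degree $d$ has probability at most $C\rho(d)(p^{-1/2}+d^{-1/2})$.

**(H2)** If $p\le2D$, this probability equals $b\rho'(d)(1+O(p/d))$ for all $d\ge p$. Here $b\ge cp^{-1/2}$, and $\rho'\le\rho$ is a measure of mass at least $1-2\tau$.

**(H3)** $\mathbb E\bigl[\sqrt{p/p'}-1;\ \text{closure}\bigr]\le C\lambda(\min(p,D))/\sqrt p$.

**(H4)** For integers $3\le y\le3D$ and $p\ge Cy$, a left closure with $y\le\ell\le p/2$ has probability at least $c\lambda(y)/\sqrt y$.

**Proposition 4.1.** *Let $d_0,d_1,\dots$ be the record chain started from the degree of $T_0$, and let $m$ be the first index with $d_m>D$. One can run an exploration, and couple it with the chain, so that with probability at least $1-C(\tau/\lambda(D))^\varepsilon$:*

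- *for $i\le m$, the tree $T_i$ exists, has degree $d_i$, and is at distance $i$ from $T_0$;*
- *the exploration ends with at least $D/5$ open legs, all belonging to $T_m$.*

*The mean number of steps is at most $C\sqrt D/\lambda(D)$. The constants $C,\varepsilon$ depend only on those in (H1)–(H4).*

*Proof.* We may assume that $\tau/\lambda(D)$ is small. Sums over degrees are estimated by splitting them into dyadic blocks and using (H0).

The exploration is a sequence of rounds, and is abandoned at the first failure. A round starts with a tree $T$ of degree $d\le D$ which owns all the open legs, and with $d/5\le p\le d$. Put

$$
\lambda=\lambda(d),\qquad \delta=(\tau/\lambda)^{1/4}.
$$

By (H0), $\lambda(y)=\lambda\,(1+O(\delta^3))$ for $\delta^2d\le y\le d/\delta^2$. Each round has two phases.

*Search.* Always choose a leg of $T$, and stop at the first of these events:

(a) a tree of degree at least $d/\delta^2$ is discovered;

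(b) the smaller trees discovered in this phase reach total degree $\delta^2d$;

(c) $p<\delta d$.

Until then $\delta d\le p\le2d$, and fewer than $\delta^2d$ open legs lie outside $T$. So $T$ does have an open leg. By (H2), event (a) has probability at least $c\lambda/\sqrt p$ at each step. The mean duration of the phase is thus at most $C\sqrt d/\lambda$.

Write $d'$ for the degree of a discovered tree. By (H1), at each step

$$
\mathbb E\Bigl[\min\Bigl(1,\frac{d'}{\delta^2d}\Bigr);\ d'<\frac d{\delta^2}\Bigr]
\le C\tau\Bigl(\frac{\ln(1/\delta)}{\sqrt{\delta d}}+\frac1{\delta\sqrt d}\Bigr)
\le\frac{C\tau}{\delta\sqrt d}.
$$

Multiplying by the mean duration, we find that (b) has probability at most $C\delta^3$.

For $0<\theta<1/2$ we have $(p/p')^\theta-1\le2\theta(\sqrt{p/p'}-1)$. By (H3), closures increase $p^{-\theta}$ on average by at most $C\theta\lambda p^{-1/2-\theta}$ per step. Discoveries decrease it. If we set this quantity to zero when (a) occurs, it loses on average at least $c\lambda p^{-1/2-\theta}$ per step. For a small constant $\theta$ it is therefore a supermartingale, and (c) has probability at most $(5\delta)^\theta$.

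When (a) occurs, the new tree $T'$ is adjacent to $T$. By (H2), the conditional law of its degree $d'$ is within $C\delta^2$ of $\rho(\,\cdot\mid(d,\infty))$ in total variation. We couple $d'$ with the next value of the record chain at this cost.

*Enclosure.* Number the legs of $T'$ as $0,1,\dots,d'-1$ from left to right, where $0$ is the leg through which it was discovered. Always choose its open leg of lowest number. The open legs of other trees then form an interval immediately to the left of the chosen leg. Stop at the first of these events:

(a′) a left closure occurs with $3d\le\ell\le p/2$;

(b′) the trees discovered in this phase reach total degree $d$;

(c′) $p<d'/2$.

Until then the interval has at most $3d$ legs, and $p\ge d/(2\delta^2)$. By (H4), the mean duration is again at most $C\sqrt d/\lambda$.

Write $d''$ for the degree of a tree discovered in this phase. We apply (H1), treating separately the terms with $d''>d/\tau$, and get at each step

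$$
\mathbb E\bigl[\min(1,d''/d);\ \text{discovery}\bigr]
\le C\Bigl(\frac\lambda{\sqrt p}+\frac{\tau+\lambda\sqrt\tau}{\sqrt d}\Bigr)
\le\frac{C\delta\lambda}{\sqrt d}.
$$

By (H3), the same bound holds for $\mathbb E[\ln(p/p');\ \text{closure}]$. The phase starts with $p\ge d'-1$, so (c′) requires these logarithms to add up to at least $\ln(3/2)$. Hence (b′) and (c′) have probability at most $C\delta$.

When (a′) occurs, the closure passes over the whole interval of legs of other trees. It thus creates an arc of $T'$ with leg $0$ on its inner side. The trees of the earlier rounds form a path which avoids $T'$ and is attached to that leg, so they are all on the inner side. At least $d'/5$ open legs remain, and all belong to $T'$. If $d'\le D$ we start a new round with $T'$, and otherwise we stop.

*Conclusion.* Suppose that all rounds succeed. We obtain a path of $m+1$ trees starting from $T_0$, each of which encircles its predecessors. Any other encircling tree has the entire path on the inner side of its arc, and so comes later in the nesting order. Thus the path is $T_0,\dots,T_m$. Each $T_j$ separates $T_0$ from the later trees of the path, which gives the distances.

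A round at degree $d$ fails with probability at most $C(\tau/\lambda(d))^\varepsilon$, with $\varepsilon=\theta/4$. By (3.3), the total probability of failure is at most

$$
C\Bigl(\frac\tau{\lambda(D)}\Bigr)^{\varepsilon}
+C\sum_{d\le D}\frac{\rho(d)}{\lambda(d)}\Bigl(\frac\tau{\lambda(d)}\Bigr)^\varepsilon
\le C\Bigl(\frac\tau{\lambda(D)}\Bigr)^\varepsilon ,
$$

where we compared the sum with $\tau^\varepsilon\int_{\lambda(D+1)}^1x^{-1-\varepsilon}\mathrm dx$. Finally, the degree is multiplied by at least 4 in each successful round, so the mean durations add up to at most $C\sqrt D/\lambda(D)$. $\square$

The proof uses (H1)–(H4) only at the steps it performs. If they hold only until a stopping time, we abandon the exploration at that time and add the probability of reaching it to the error.

## 5 The infinite lattice: the running coupling

Give a vertex of $G/F$ of degree $d=hn+2$, $n\ge1$, the weight $q_d=tA_{h,n}g^n$, and set $q_d=0$ for other degrees. The map has $hV/2+2$ faces. Our measure at volume $V$ is therefore the Boltzmann measure with weights $q$, conditioned on the number of faces.

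We recall the facts that we need from [17] and [8, sec. 3], where they are stated for the dual maps. The weights are *admissible* when the system

$$
R=1+\sum_dq_d[x^{-1}]\Bigl(x+S+\frac Rx\Bigr)^{d-1},\qquad
S=\sum_dq_d[x^0]\Bigl(x+S+\frac Rx\Bigr)^{d-1} \tag{5.1}
$$

has a finite non-negative solution. For the smallest solution put $z_+=S+2\sqrt R$ and $a=S/z_+$. Let $X_i$ be the symmetric walk from $0$ with steps $0,\pm1$ and holding probability $a$, and let

$$
H(p)=\sum_{0\le i<p}\mathbb P(X_i=0).
$$

Let $W(\ell)$ be the total weight of rooted maps whose root vertex has degree $\ell$ and carries no weight, with $W(0)=1$. Then

$$
\nu(d-2)=q_dz_+^{d-2},\qquad \nu(-\ell-2)=2W(\ell)z_+^{-\ell-2}
$$

defines a probability on $\mathbb Z$. The Jacobian of the right-hand side of (5.1) has spectral radius

$$
\sum_d\nu(d-2)H(d-1)\le1. \tag{5.2}
$$

The weights are *critical* when equality holds. In that case $\sum_j\nu(j)H(p+j)=H(p)$ for all $p\ge1$.

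For critical weights the local limit exists [18], and its law is as follows [8, sec. 5]. It contains a given explored region $\mathfrak e$, having $p$ open legs, with probability

$$
z_+^{\,p-2}\,\frac{H(p)}{H(2)}\prod_{T\in\mathfrak e}q_{\deg T}. \tag{5.3}
$$

In particular the degree of $T_0$ has law

$$
\rho(d)=\nu(d-2)H(d)/H(2).
$$

Moreover, a step changes $p$ into $p+j$ with probability $\nu(j)H(p+j)/H(p)$, and left and right closures are equally likely.

**The critical point.** For any $a<1$ the function $H(p)$ grows as $\sqrt p$. By (3.1), the series (5.2) then behaves as $\sum_n(gz_+^h/\zeta)^n/n$. Admissibility thus forces $gz_+^h<\zeta$.

It follows that $R,S$ stay bounded as $g$ increases to the supremum of its admissible values, so this supremum is admissible. The system (5.1) is analytic near the corresponding solution. If the inequality (5.2) were strict, the implicit function theorem would give a solution for a larger $g$. Hence these weights are critical. We fix this value of $g$, and define $\xi$ by

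$$
gz_+^h=\zeta e^{-1/\xi}.
$$

The second equation in (5.1) gives $a\le t\sum_nA_{h,n}\zeta^n=O(t)$. From now on $t$ is small, so that $a\le1/2$. Uniformly in such $a$,

$$
\mathbb P(X_i=0)+\mathbb P(X_{i+1}=0)\asymp(i+1)^{-1/2},
\qquad H(p)=\sqrt{\frac{2p}{\pi(1-a)}}+O(1).
$$

The first estimate follows by conditioning on the number of non-zero steps. The second follows from the identity $(1-a)H(p)=\mathbb E|X_p|$ and the Berry–Esseen theorem in $L^1$. Consequently

$$
H(p)\asymp\sqrt p,\qquad H(p)-H(p-j)\asymp\frac{\min(j,p)}{\sqrt p}\qquad(p\ge1,\ j\ge2). \tag{5.4}
$$

Together with (3.1), these estimates give

$$
\rho(hn+2)=\gamma\,\frac{e^{-n/\xi}}n\bigl(1+O(n^{-1/2})\bigr),
\qquad\gamma=\beta_ht\,(1+O(t)). \tag{5.5}
$$

The fact that $\rho$ has total mass one now determines $\xi$. We find

$$
\ln\xi=\frac1{\beta_ht}+O(1),\qquad
\lambda(hn+2)=\gamma\Bigl(\frac1{\beta_ht}-\ln n+O(1)\Bigr)\quad(n\le\xi). \tag{5.6}
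$$

So the bound in (H0) holds for all $y$, with $\tau=Ct$. For $D=hN+2$ and $t(N)$ small, we have $\tau/\lambda(D)\asymp t(N)$.

Let $D_0$ be the largest integer with $\tau/\lambda(D_0)\le\eta$, where $\eta$ is a small constant chosen below. Then $D_0\asymp\xi$ and $\lambda(D_0)\asymp t$. We check (H1)–(H4) for all $D\le D_0$.

**Discoveries.** A discovery of degree $d$ has probability

$$
\frac{H(2)}{H(p)}\,\rho(d)\,\frac{H(p+d-2)}{H(d)}.
$$

Thus (5.4) gives (H1), and (H2) with $\rho'=\rho$.

**Closures.** These are controlled through the harmonicity of $H$, which we write as

$$
\sum_{j\ge2}\nu(-j)\bigl(H(x)-H(x-j)\bigr)
=H(2)\sum_d\rho(d)\,\frac{H(x+d-2)-H(x)}{H(d)}.
$$

The last fraction is at most $C\min(1,\sqrt{d/x})$, and at least $c$ when $d\ge4x$. Setting $B(x)=\sum_{j\ge2}\nu(-j)\min(j,x)$, we deduce

$$
c\,\lambda(4x)\sqrt x\le B(x)\le C\,(\lambda(x)+\tau)\sqrt x. \tag{5.7}
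$$

The expectation in (H3) is at most

$$
C\sum_{2\le j<p}\nu(-j)\bigl(1-\sqrt{1-j/p}\bigr)\le CB(p)/p,
$$

so (H3) follows.

For (H4), take a large integer $\Lambda$ and note that

$$
\min(j,\Lambda y)\le\min(j,2y)+\Lambda y\,\mathbf 1_{\{2y<j\le\Lambda^2y\}}+\Lambda^{-1}\min(j,\Lambda^2y).
$$

Summing against $\nu(-j)$ and using (5.7) gives

$$
\Lambda y\sum_{2y<j\le\Lambda^2y}\nu(-j)\ge\sqrt y\,\Bigl(c\sqrt\Lambda\,\lambda(4\Lambda y)-C\lambda(y)-C\tau\Bigr).
$$

First fix $\Lambda$ large. Then choose $\eta$ so small that $\lambda(4\Lambda y)\ge\lambda(y)/2\ge\tau$ for $y\le3D_0$. We obtain

$$
\sum_{2y<j\le\Lambda^2y}\nu(-j)\ge\frac{c\lambda(y)}{\sqrt y}\qquad(y\le3D_0). \tag{5.8}
$$

For $p\ge2\Lambda^2y$ and these values of $j$, we have $H(p-j)\ge cH(p)$. This proves (H4).

*Proof of Theorem 2.1(i).* We may assume that $t(N)$, and hence $t$, is small. Proposition 4.1 applies with $D=hN+2$ and error $Ct(N)^\varepsilon$. By (5.5) and (5.6), the probabilities (3.3) are

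$$
\frac{\rho(hn+2)}{\lambda(hn+2)}=\frac{\beta_ht(n)}n\Bigl(1+O\bigl(n^{-1/2}+n/\xi+t(n)\bigr)\Bigr).
$$

The error terms add up to $O(t(N))$ over $n\le N$, because $\int_1^N\beta_ht(n)^2\,\mathrm dn/n=t(N)-t$. Replacing these probabilities by $\beta_ht(n)/n$ therefore costs $O(t(N))$ in total variation. $\square$

## 6 The infinite lattice: beyond the cut-off

It remains to show that few encircling trees come after $T_m$.

**Proposition 6.1.** *Let $D\le D_0$, and suppose that an exploration has $p\ge D/5$ open legs. The conditional mean number of encircling trees not yet explored is at most $C+C\ln(\lambda(D)/\tau)$.*

*Proof.* Consider planar maps with two distinguished vertices of degrees $p$ and $\ell$, each unweighted and with a marked corner. Let $z_+^{p+\ell}w(\ell)$ be their total weight. The cylinder formula [19, sec. 3.2] reads

$$
w(\ell)=\sum_{j\ge1}j\,\mathbb P(X_p=j)\,\mathbb P(X_\ell=j).
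$$

Since $\mathbb P(X_p=j)\le C/\sqrt p$ and $\mathbb E|X_\ell|\le\sqrt\ell$, and symmetrically, we have

$$
w(\ell)\le C\min\bigl(\sqrt{\ell/p},\sqrt{p/\ell}\bigr). \tag{6.1}
$$

Let $w_0(\ell)$ be the contribution to $w(\ell)$ of the maps in which no loop at the second vertex separates its marked corner from the first vertex.

An unexplored encircling tree of degree $d$ has an innermost encircling arc, with some number $\ell$ of its legs on the inner side. If the explored region is contracted to a vertex, that side is a map counted by $w_0(\ell)$. Apply (5.3) to the region made of the tree and this inner side. The mean number of such trees is then

$$
\sum_{\ell\le d-2}\nu(d-2)\,w_0(\ell)\,\frac{H(d-2-\ell)}{H(p)}
\le\frac{C\rho(d)}{\sqrt p}\sum_{\ell\le d}w_0(\ell). \tag{6.2}
$$

To bound the last sum, take a map counted by $w_0(\ell)$ and insert a loop in the marked corner of the second vertex. Fill the loop with a map counted by $W(j-2)$, and mark one of the $j-1$ corners of the second vertex on that side. The result is counted by $w(\ell+j)$. The construction is injective, since the inserted loop is the separating loop closest to the first vertex. By (6.1),

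$$
\sum_{\ell\le d}w_0(\ell)\sum_{2\le j\le\Lambda^2d}\frac{j-1}2\,\nu(-j)
\le\sum_{\ell\le(1+\Lambda^2)d}w(\ell)
\le C\sqrt{pd}\,\min(1,d/p).
$$

By (5.8), the sum over $j$ is at least $c\lambda(y)\sqrt y$, with $y=\min(d,D_0)$. So (6.2) is at most

$$
C\,\frac{\rho(d)}{\lambda(y)}\,\sqrt{\frac dy}\,\min\Bigl(1,\frac dD\Bigr).
$$

We sum this over three ranges. The range $d\le D$ gives at most $C\tau/\lambda(D)$. The range $D<d\le D_0$ gives at most $C\ln(\lambda(D)/\lambda(D_0+1))$. The range $d>D_0$ gives $O(1)$, by (5.5), $D_0\asymp\xi$ and $\lambda(D_0)\asymp t$. $\square$

*Proof of Theorem 2.1(ii).* Choose $N$ with $t(N)\sim1/\ln(1/t)$. In part (i), $m$ is a sum of independent Bernoulli variables with probabilities uniformly $o(1)$. Its mean is

$$
\sum_{n\le N}\frac{\beta_ht(n)}n=\ln\frac{t(N)}t+o(1)=\ln\frac1t-\ln\ln\frac1t+o(1).
$$

Hence $m$ satisfies the stated central limit theorem.

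The coupling succeeds with probability tending to one. On this event all the open legs belong to $T_m$, so no explored tree separates $T_m$ from infinity. The remaining $\mathcal N-m$ encircling trees are thus unexplored. By Proposition 6.1 their mean number is $O(\ln\ln(1/t))$, which is negligible. $\square$

## 7 The double limit: sizes of the trees

From now on we work under the assumptions of Theorem 2.2. They imply $t\to0$ and $K\ge cV/\ln V$.

At given $V$ and $K$, the numbers of edges and faces of $G/F$ are fixed. By (3.2), the sizes of the trees, in random order, are independent variables $Y_1,\dots,Y_K$ conditioned to have sum $V$. Their common law is given by the terms of the series (2.2), normalized, so that

$$
\mathbb P(Y=n)=\frac\omega{n^2}\bigl(1+O(1/n)\bigr),
\qquad \omega=\frac{2\beta_h}{h\Phi_h},\qquad \omega K=\beta_htV.
$$

**Proposition 7.1.** *Fix $0<u'<\min(1,\kappa)$ and let $N'=e^{u'/(\beta_ht)}$. With probability tending to one, simultaneously for $1\le y\le N'$, the trees of size at most $y$ contain $V(\beta_ht\ln y+O(t))$ vertices.*

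*Proof.* Take $u'<u''<\min(1,\kappa)$ and $N''=e^{u''/(\beta_ht)}$. Tilt the law of $Y$ by $e^{-n/N''}$, which does not change the conditioned law. The tilted mean is $\omega\ln N''+O(1)$. By Markov's inequality, $Y_1+\dots+Y_{K-1}<V$ with probability at least $c$. Choosing $Y_K$ to complete the sum, we see that the conditioning event has probability at least $cV^{-2}e^{-V/N''}$.

For $y\le N'$, the tilted variable $Y\mathbf 1_{\{Y\le y\}}$ has mean $\omega\ln y+O(1)$ and second moment $O(y)$. By Bernstein's inequality, a sum of $K$ copies differs from $\omega K\ln y$ by more than $CK$ with probability at most $2e^{-cK/N'}$.

Since $u'<\kappa$, we have $N'\le V^{1-c}$, so $K/N'\gg\ln V$. Also $N''/N'\gg1/t$, so $K/N'\gg V/N''$. The bound thus survives both the union over $y$ and the conditioning. $\square$

*Proof of Theorem 2.2(i).* For $\kappa\ge1$, let $u'\uparrow1$ in Proposition 7.1.

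For $\kappa<1$, fix $\epsilon>0$ with $\kappa+2\epsilon<1$, and use the untilted law. Bennett's inequality gives, for $1\le y\le V$ and large $V$,

$$
\mathbb P\Bigl(\sum_{i<K}Y_i\mathbf 1_{\{Y_i\le y\}}>(\kappa+\epsilon)V\Bigr)
\le\Bigl(\frac{CK}{\epsilon V}\Bigr)^{\epsilon V/(2y)}. \tag{7.1}
$$

Indeed the mean of the sum is at most $(\kappa+\epsilon/2)V$, and its variance is at most $CKy$.

With probability tending to one, the first $K-1$ variables are all at most $\epsilon V$, and their sum is at most $(\kappa+\epsilon)V$. The value of $Y_K$ completing the sum to $V$ is then the strict maximum. Any of the $K$ variables can play this role, so $\mathbb P(\sum Y_i=V)\ge cK/V^2$.

Now split according to the interval $(2^{-j-1}V,2^{-j}V]$ containing the maximum. By (7.1),

$$
\mathbb P\Bigl(\sum Y_i=V,\ \max Y_i<(1-\kappa-\epsilon)V\Bigr)
\le\frac{CK}{V^2}\sum_{j\ge0}4^j\Bigl(\frac{CK}{\epsilon V}\Bigr)^{\epsilon2^{j-1}}
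=o\Bigl(\frac K{V^2}\Bigr).
$$

So the largest tree has at least $(1-\kappa-\epsilon)V$ vertices, with probability tending to one. By Proposition 7.1, at least $(\kappa-\epsilon)V$ vertices lie in trees of size $o(V)$. Letting $\epsilon\to0$ proves both limits. $\square$

## 8 The double limit: exploration

Fix $0<u<u'<\min(1,\kappa)$. Constants may now depend on $u,u'$. Condition on a list of sizes satisfying Proposition 7.1. Let $L=hV+2K$ be the number of legs, and let $\rho(d)$ be the fraction of legs belonging to trees of degree $d$. Then $\rho$ is the law of the degree of $T_0$, and

$$
\lambda(hn+2)=1-\beta_ht\ln n+O(t)\qquad(n\le N'). \tag{8.1}
$$

Take $D=h\lfloor e^{u/(\beta_ht)}\rfloor+2$ and $\tau=Ct$. Then (H0) holds, $\lambda(D)\to1-u$, and $D\le V^{1-c}$. We verify (H1)–(H4) as long as at most $\tau L$ legs have been paired.

Write $p=2s$. Let $2j_i$ be the degrees of the unexplored trees, and let $E=s+\sum j_i$, so that $E\asymp L$. The unexplored part is uniform among the maps with these vertices and one more vertex of degree $2s$. All transition probabilities are therefore ratios of expressions (3.2).

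**Discoveries.** A given tree of degree $2j$ is discovered with probability

$$
\frac{2j}{E-1}\,\frac{\varphi(s+j-1)}{\varphi(s)\varphi(j)}.
$$

This gives (H1). Let $\rho'$ be the part of $\rho$ carried by unexplored trees. If $p\le2D$, its mass is at least $1-\tau-2D/L\ge1-2\tau$. So (H2) holds, with $b=4^{s-1}L/((E-1)\varphi(s))$.

**Closures.** Consider a left closure with $\ell=2r$, where $1\le r\le s-2$. Let $I$ be the set of trees in the left part. This part has $e=r+\sum_{i\in I}j_i$ edges and $v_I=e+1-|I|$ faces. Let $v$ be the number of faces of the whole unexplored map. By (3.2), this splitting has probability

$$
\frac{\varphi(r)\varphi(s-r-1)}{\varphi(s)}\;
\frac{(e-1)!\,(E-e-2)!}{(E-1)!}\binom v{v_I}. \tag{8.2}
$$

To sum over $I$, introduce a walk with $E+1$ steps in uniformly random order. It has a labelled step $j_i-1$ for each unexplored tree, and $v$ steps equal to $-1$, so it ends at $-(s+1)$. By the cycle lemma, it first reaches $-(r+1)$ having used exactly the labelled steps in $I$ with probability

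$$
(r+1)\,\frac{e!\,(E-e)!}{(E+1)!}\binom v{v_I},
$$

and this happens at time $e+1$. Compare with (8.2), and regard $e+1$ as the random hitting time of $-(r+1)$. The left part is the one revealed when $e\le(E-1)/2$, up to the coin toss, so

$$
\mathbb P(\text{left closure},\ \ell=2r)\asymp
\frac1{\sqrt r}\sqrt{\frac{p'}p}\ \mathbb E\Bigl[\frac1e;\ e\le\frac{E-1}2\Bigr]. \tag{8.3}
$$

Since $e\ge r$, this is at most $C(r+1)^{-3/2}\sqrt{p'/p}$. The same bound is trivial for $r=0$, and $r=s-1$ cannot occur while unexplored trees remain. The expectation in (H3) is thus at most

$$
\frac Cs\sum_{r<s}(r+1)^{-1/2}\le\frac C{\sqrt p}.
$$

As $\lambda(D)\ge c$, this proves (H3).

For (H4) it suffices to show that $e\le Cr$ with probability at least $c$, uniformly in $r\le3D$. Indeed (8.3) is then at least $cr^{-3/2}$ for $y/2\le r\le y$ and $p\ge Cy$, and we sum over $r$. Put

$$
\sigma=\frac{1-u}4,\qquad M=\Bigl\lceil\frac{2(r+1)}\sigma\Bigr\rceil,\qquad J=\frac{4M}\sigma .
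$$

Modify the walk by replacing with $0$ every step having $j_i>J$. A leg of a tree of degree larger than $2J$ is either paired, or open, or in an unexplored tree. Therefore

$$
2s+2\sum_{j_i>J}j_i\ge(\lambda(2J+1)-\tau)L\ge(1-u-o(1))L .
$$

The modified steps add up to $-(s+1)-\sum_{j_i>J}(j_i-1)$, so their mean is at most $-\sigma$.

Each step is at least $-1$. Applying Markov's inequality to the position plus $M$, we see that the modified walk is at most $-\sigma M/2\le-(r+1)$ at time $M$ with probability at least $\sigma/2$. The probability that one of the first $M$ steps was modified is at most $M/J=\sigma/4$. So $e<M$ with probability at least $\sigma/4$, and (H4) follows.

**Paired legs.** A discovery pairs two legs, and a closure pairs $2e+2$. By (8.3), a step pairs on average at most $C\sqrt L$ legs. The exploration of Proposition 4.1 lasts on average at most $C\sqrt D$ steps. It therefore pairs more than $\tau L$ legs with probability at most $C\sqrt{D/L}/\tau=o(1)$. Hence the coupling of Proposition 4.1 succeeds with probability tending to one, for any starting tree.

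*Proof of Theorem 2.2(ii) and (iii).* The record chain visits the values $d\le D$ independently, with probabilities $\rho(d)/\lambda(d)=O(t)$. Consider the degrees $hn+2$ with $x_1\le\beta_ht\ln n\le x_2$, where $0\le x_1<x_2\le u$. By (8.1), their probabilities add up to

$$
\ln\frac{1-x_1}{1-x_2}+o(1).
$$

This proves (ii).

Now let $\kappa<1$. The first value of the chain above $D$ has law $\rho(\,\cdot\mid(D,\infty))$. By (i) and (8.1), $T_m$ is the largest tree with limiting probability $(1-\kappa)/(1-u)$. Its distance $m$ from $T_0$ converges to a Poisson variable of mean $\ln\frac1{1-u}$. Letting $u\uparrow\kappa$ gives the first claim of (iii).

By Proposition 7.1, the number of trees of size larger than $y$ is at most $CK/y+V/N'$, and $V/N'=o(K)$. The size of a uniformly chosen tree is therefore tight. Start the exploration from this tree. Then $m$ is one plus the number of values of the chain in $(d_0,D]$, and this number has the same Poisson limit as before. Letting $u\uparrow\kappa$ again completes the proof. $\square$

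## 9 Conclusions and perspectives

On random planar lattices, the one-loop flow of the forest coupling has an elementary explanation. Each unit of logarithmic size holds a fraction about $\beta_ht$ of the legs. A tree of size $n$ is enclosed by a larger tree, chosen in proportion to its number of legs. The larger trees hold a fraction about $1-\beta_ht\ln n$ of the legs, and dividing by this fraction turns $t$ into $t(n)$. In finite volume, for even $k$, the gigantic tree exists as long as the coupling has not diverged at size $V$, and its asymptotic density is $t/t(V)$.

Theorem 2.2 is restricted to even degrees because it relies on (3.2). We expect it to hold for odd degrees too, with the appropriate constant in (2.2), but we have not proved this. We have also not determined the distance between two typical trees when $\kappa\ge1$.

Finally, encircling trees can be defined on a regular planar lattice. It is natural to ask whether, at small $t$, they again form an approximate Poisson process, with intensity proportional to the running coupling computed in [2].
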